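# SHARP WIDTH THRESHOLDS OF GRADIENT DESCENT FOR DEEP LINEAR NEURAL NETWORKS WITH STRONGLY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how the width of a deep linear network must grow with the problem dimensions for gradient descent (GD) to behave like GD on the underlying smooth, strongly convex loss. We consider equal hidden widths $n$, fixed depth, bounded condition number, and Gaussian or orthogonal initialization. For $k$ outputs, data of rank $r$ and a zero target, a width of order $kr$ is known to suffice. We show that this order cannot be improved. For a loss with condition number arbitrarily close to one, GD with the standard learning rate diverges with probability tending to one whenever $k+r\ll n\ll kr$. We then bound the sufficient width by the length of the convex trajectory, measured in the Schatten 6-norm for orthogonal initialization and in the Schatten 4-norm for Gaussian initialization. If $k=r=d$ and that trajectory is bounded in operator norm, widths of order $d^{4/3}$ and $d^{3/2}$ suffice. Finally, we prove that both exponents are sharp, using a loss that convex GD with the optimal learning rate minimizes in one step.

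## 1 INTRODUCTION

Deep linear networks are the simplest models in which one can ask how much overparameterization makes non-convex training behave like convex training. Let $k$ be the output dimension, $r$ the rank of the data, $N$ the depth and $\kappa$ the condition number. For the square loss and a bounded target, Du & Hu (2019) proved linear convergence from Gaussian initialization at width $\tilde O(Nkr\kappa^3)$. Hu et al. (2020) obtained $\tilde O(kr\kappa^2)$ for orthogonal initialization.

Anonymous (n.d.) extended these results to all smooth, strongly convex losses and showed that the network follows the trajectory of convex GD; see also Zhao & Xu (2024). For equal hidden widths, their requirement is a multiple of

$$k\kappa^2\left(\frac{2r}{\delta}+\|W_*\|_F^2\right), \tag{1}$$

with a depth-dependent factor in the Gaussian case. Here $W_*$ is the minimizer and $\delta$ is the failure probability. Their Remark 6 asserts that $r/\delta$ can be lowered to $1+\log(r/\delta)$.

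The width lower bounds known to us concern depth: narrow networks can need exponentially many iterations as $N$ grows (Shamir, 2019; Hu et al., 2020). They do not explain the product $kr$, and there are reasons to suspect that it is an artifact. The initial network is nearly isometric as soon as $n\gg k+r$. Moreover, Zhang & Peyré (2026) proved that width $O(k+r)$ suffices for two-layer gradient flow with any smooth Polyak–Łojasiewicz loss. Their result for GD requires a learning rate that shrinks with the initial loss.

In this paper, we first prove that the product $kr$ is necessary. Next, we replace the Frobenius norms behind (1) by smaller Schatten norms, and we find the largest exponents for which this is possible. For $k=r=d$, fixed depth, bounded condition number and the optimal convex learning rate, the worst-case orders of the width are as follows.

| Class of problems | Orthogonal | Gaussian |
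|---|---|---|
| $W_*$ bounded in operator norm | $d^2$ | $d^2$ |
| Whole convex trajectory bounded in operator norm | $d^{4/3}$ | $d^{3/2}$ |

The upper bounds in the first row follow from (1). To our knowledge, the other two upper bounds and all four lower bounds are new. In each lower bound the loss tends to infinity. The second row separates the two initializations by a power of the dimension, even at depth two.

Our expansion of a GD step and our perturbation bound for partial products follow Du & Hu (2019), and the comparison with convex GD follows Anonymous (n.d.). That the tangent kernel drifts only at order $1/n$ is familiar from Huang & Yau (2020). Divergence caused by an overly large kernel appears in Lewkowycz et al. (2020). Nearly rank-one first gradient steps were studied for nonlinear networks by Ba et al. (2022). Here the rank-one component is produced by the loss, from the noise in the initialization.

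## 2 PRELIMINARIES

### 2.1 Problem setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the Schatten norm, the $\ell_p$ norm of the singular values. Thus $\|\cdot\|_2=\|\cdot\|_F$. Consider

$$L(W)=\frac1m\sum_{i=1}^m l(Wx_i,y_i),\qquad W\in\mathbb R^{k\times r}.$$

We assume that the inputs span $\mathbb R^r$. This loses nothing, because restricting the first layer to their span preserves both the dynamics and the initialization schemes below. Let $L$ be $\alpha$-strongly convex with $\beta$-Lipschitz gradient, and set $\kappa=\beta/\alpha$. Convex GD is

$$W(t+1)=W(t)-\eta_*\nabla L(W(t)). \tag{2}$$

For $0<\eta_*\le 2/(\alpha+\beta)$, the map in (2) is $(1-\eta_*\alpha)$-Lipschitz in the Frobenius norm.

**Example 2.1.** Take $m=r$, $x_i=e_i$, $y_i=0$ and $l(w,y)=rf(w-y)$, so that $L(W)=\sum_i f(We_i)$. We use $f_j(w)=\frac12|w|^2-\theta\varphi_j(w)$, where

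$$\varphi_1(w)=w_1|w|,\qquad \varphi_2(w)=\tfrac12\sum_iw_i|w_i|,\qquad \varphi_3(w)=w_1|w|\,\chi(|w|).$$

Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. The loss $f_2$ is asymmetric least squares (Newey & Powell, 1987).

**Lemma 2.1.** *The best Lipschitz constant $b_j$ of $\nabla\varphi_j$ is at most an absolute constant $b_0$. If $0<\theta<1/b_0$, then $W_*=0$, $\alpha=1-b_j\theta$, $\beta=1+b_j\theta$, and $\|\nabla L(W)-W\|_F\le b_0\theta\|W\|_F$. In particular, $2/(\alpha+\beta)=1$.*

### 2.2 Deep linear network setup

Let $N\ge2$, and let all hidden widths equal $n\ge\max\{k,r\}$. Write $W_{b:a}=W_b\cdots W_a$, with empty products equal to $I$. The network computes

$$Z=a_NW_{N:1},\qquad a_N=(n^{N-1}k)^{-1/2}.$$

As in Anonymous (n.d.), all layers are trained simultaneously by GD on $L(Z)$ with learning rate $\eta=k\eta_*/N$. We compare $Z(t)$ with (2) started at $W(0)=Z(0)$. The network *diverges* if $L(Z(t))\to\infty$.

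Asymptotic statements refer to any sequence of triples $(k,r,n)$, with $N,\theta,\eta_*$ fixed. The notation $a\ll b$ means $a/b\to0$. For random quantities, $O(\cdot)$, $o(\cdot)$ and limits are understood in probability.

### 2.3 Initialization schemes

**Gaussian initialization:** All weights are independent $N(0,1)$ variables.

**Orthogonal initialization:** The matrices $W_j(0)/\sqrt n$ are independent and uniformly distributed, with orthonormal columns for $j<N$ and orthonormal rows for $j=N$.

Orthogonal changes of basis in the hidden layers do not affect $Z(t)$. Independent uniform changes of basis turn the special balanced initialization of Anonymous (n.d.), with an independent last layer, into the orthogonal one. Our results therefore cover that scheme too.

## 3 MAIN THEOREMS

For each $N\ge2$, the proofs give a constant $\theta_N>0$. In Theorems 3.1 and 3.3, $\theta$ is any fixed number in $(0,\theta_N]$, so $\kappa$ can be arbitrarily close to one.

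### 3.1 Divergence below the product of the dimensions

**Theorem 3.1.** *For each of $f_1$ and $f_2$, there is a finite set $\mathcal F\subset[1/2,1/\beta)$ with the following property. Fix $\eta_*\in(0,1]\setminus\mathcal F$ and either initialization. The network diverges with probability tending to one if*

1. *the loss is $f_1$ and $k+r\ll n\ll kr$, or*
2. *the loss is $f_2$ and $\sqrt{kr(k+r)}\ll n\ll kr$.*

*Remark 1.* The theorem covers $\eta_*=1/\beta$, $\eta_*=2/(\alpha+\beta)$, and every fixed $\eta_*<1/2$. Since $W_*=0$, the term $kr$ in (1) is optimal. The improvement asserted in Remark 6 of Anonymous (n.d.) would make width $O(d\log d)$ sufficient for $k=r=d$, so it does not hold.

### 3.2 Results on trajectories

Define the Schatten length of the convex trajectory by

$$\mathcal L_p=\|W(0)\|_p+\sum_{t\ge0}\|W(t+1)-W(t)\|_p .$$

It depends on the network only through $W(0)$.

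**Theorem 3.2.** *Let $L$ be any loss as in Section 2.1, let $0<\eta_*\le2/(\alpha+\beta)$, and let $\tau,\delta\in(0,1)$. Assume one of the following.*

1. *The initialization is orthogonal and $n\ge C\kappa k\mathcal L_6^2/\tau$, where $C$ is an absolute constant.*
2. *The initialization is Gaussian and lies in a certain event of probability at least $1-\delta$ that does not depend on $L$, and $n\ge C(N,\delta)\,(k+r+\kappa^2k\mathcal L_4^2/\tau^2)$.*

*Then, for all $t\ge0$,*

$$\begin{aligned}
\|Z(t)-W_*\|_F&\le\big(1-(1-\tau)\eta_*\alpha\big)^t\,\|W(0)-W_*\|_F,\\
\|Z(t)-W(t)\|_F&\le\tau\,\|W(0)-W_*\|_F .
\end{aligned}\tag{3}$$

*Remark 2.* For $\eta_*=1/\beta$, the Frobenius length of (2) is $O(\sqrt\kappa)\|W(0)-W_*\|_F$ (Gupta et al., 2021). Since $\mathcal L_6\le\mathcal L_2$ and $\mathbb E\|W(0)\|_F^2=r$, part 1 recovers the width (1), with no dependence on depth.

**Corollary 1.** *Let $k=r=d$ and $\sup_t\|W(t)\|\le K$. Then the width conditions in Theorem 3.2 hold for $n\ge C'd^{4/3}$ and $n\ge C'd^{3/2}$, respectively, where $C'$ depends only on $K,\kappa,\eta_*\beta,\tau,N,\delta$.*

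**Theorem 3.3.** *Take the loss $f_3$, $k=r=d\to\infty$, $n\gg d$, and $\eta_*=2/(\alpha+\beta)$. Put $n_c=d^{4/3}$ for orthogonal initialization and $n_c=d^{3/2}$ for Gaussian initialization. Then $\|W(0)\|=O(1)$, and with probability tending to one:*

1. *convex GD reaches the minimizer in one step, that is, $W(1)=W_*$;*
2. *if $n\gg n_c$, the network satisfies (3) for any fixed $\tau$;*
3. *if $n\ll n_c$, the network diverges.*

*Remark 3.* In this example $k\mathcal L_p^2=O(d^{1+2/p})$. Hence neither 6 nor 4 can be increased in Theorem 3.2, at any depth. Our sharpness claims concern $k$ and $r$. We do not claim optimal dependence on $\kappa$ or $N$.

## 4 INSIGHTS FOR THE MAIN THEOREMS

This section is informal. Take $k=r=d$, and set $\sigma=\sqrt{d/n}$ and $z=\sigma Z$. The network behaves like the convex model while $\|z\|$ is small. Initially $\|z\|\approx\sigma$, whereas $\|z\|_F\approx\sqrt d\,\sigma$.

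**Why does the loss matter?** Smoothness and strong convexity control only Frobenius norms. The gradient for $f_1$ contains the matrix whose first row lists the column norms of $z$, multiplied by $-\theta$. This matrix has rank one and operator norm $\theta\|z\|_F$. One step therefore gathers many small singular values into a single one, which is large when $\sqrt d\,\sigma\gg1$, that is, when $n\ll d^2$.

**Where do $4/3$ and $3/2$ come from?** The loss $f_3$ is quadratic at the initial point and equals $f_1$ near the origin. Convex GD lands exactly at the origin, while the network misses it slightly. For Gaussian weights, the miss has singular values of order $\sigma^2$, because the layers are only approximately isometric. For orthogonal weights they have order $\sigma^3$. The loss then gathers this error into one singular value, of size $\sqrt d\,\sigma^2$ or $\sqrt d\,\sigma^3$. These have order one at $n=d^{3/2}$ and $n=d^{4/3}$.

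**Why does the network not recover?** Once $z$ is large and nearly of rank one, and the layers are not too large relative to $z$, the term of highest degree dominates the update. This term raises $\|z\|$ to the power $2N-1$ and keeps $z$ nearly of rank one.

## 5 OVERVIEW OF THE PROOFS

Appendix A gives an exact expansion of one GD step and the estimates at initialization. Appendix B bounds the error of a step using Hölder's inequality for Schatten norms, and proves Theorem 3.2. The lower bounds have three parts:

(i) Appendix C constructs an invariant divergence region.

(ii) Appendix D shows that two suitable, nearly rank-one gradients carry the network into this region.

(iii) Appendix E shows that the losses of Example 2.1 produce such gradients.

## REFERENCES

Anonymous. Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks. Manuscript, n.d.

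J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In *NeurIPS*, 2022.

S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. In *ICML*, 2019.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 22, 2021.

W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. In *ICLR*, 2020.

J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. In *ICML*, 2020.

A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55, 1987.

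O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In *COLT*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

H. Zhao and J. Xu. Convergence analysis and trajectory comparison of gradient descent for overparameterized deep linear networks. *TMLR*, 2024.

## A BASIC PROPERTIES

*Proof of Lemma 2.1.* For $\varphi(w)=w_1\psi(|w|)$ and $\hat w=w/|w|$, $w\neq0$, we have

$$\nabla^2\varphi=\psi'\,(e_1\hat w^T+\hat we_1^T)+w_1\psi''\,\hat w\hat w^T+\hat w_1\psi'\,(I-\hat w\hat w^T).$$

Its norm is at most $3\sup|\psi'|+\sup_s s|\psi''(s)|$, which bounds $b_1$ and $b_3$. Also $\nabla\varphi_2=(|w_i|)_i$, so $b_2=1$. Each gradient is continuous and vanishes at zero. Each Hessian is odd, so the essential range of its eigenvalues has endpoints $\pm b_j$. The claims follow. □

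**Rescaling.** Put

$$V_j=W_j/\sqrt n,\quad \lambda=\sqrt{n/k},\quad z=V_{N:1}=Z/\lambda,\quad g=g(z)=\eta_*\nabla L(\lambda z)/\lambda .$$

The map $g$ is $\eta_*\beta$-Lipschitz. Define $A_j=V_{j:1}$, $B_j=V_{N:j+1}^T$, and

$$P_j=A_j^TA_j\ \ (0\le j<N),\qquad Q_j=B_j^TB_j\ \ (1\le j\le N),$$

$$\Lambda_{b,a}=A_b^TV_{b:a+1}B_a\ \ (1\le a\le b<N).$$

We call the matrices $\Lambda_{b,a}$ *links*. Note that $\Lambda_{a,a}=z^T$, $P_0=I$ and $Q_N=I$. A superscript $+$ denotes the value after one step, so GD reads

$$V_j^+=V_j-\tfrac1NB_j\,g\,A_{j-1}^T. \tag{4}$$

For a nonempty set $J=\{j_1<\dots<j_s\}$, let

$$g_J=g\,\Lambda_{j_s-1,j_{s-1}}\,g\cdots g\,\Lambda_{j_2-1,j_1}\,g,$$

which has $s$ factors $g$. Multiplying out (4) gives

$$V_{b:a}^+=V_{b:a}+\sum_{\emptyset\ne J\subset[a,b]}(-1/N)^s\,V_{b:j_s+1}B_{j_s}\,g_J\,A_{j_1-1}^TV_{j_1-1:a}, \tag{5}$$

$$z^+=z+\sum_{\emptyset\ne J\subset[1,N]}(-1/N)^s\,Q_{j_s}\,g_J\,P_{j_1-1}. \tag{6}$$

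**Lemma A.1.** *Let $\sigma=\sqrt{\max\{k,r\}/n}$. There is $M=M(N,\delta)\geq 1$ such that, if $M\sigma\le1/2$, either initialization satisfies the following with probability at least $1-\delta$, for all indices:*

$$\|V_{b:a}\|\le M,\qquad \|P_j-I\|,\ \|Q_j-I\|,\ \|\Lambda_{b,a}\|\le M\sigma,\qquad \|z\|_F\ge M^{-1}\sqrt{kr/n}.$$

*Moreover, $z=S\Gamma S'$, where $\Gamma$ is a $k\times r$ matrix of independent $N(0,1/n)$ entries, and $\|S-I\|,\|S'-I\|\le M\sigma$ on the same event.*

*For orthogonal initialization, we always have $\|V_{b:a}\|\le1$, $P_j=I$, $Q_j=I$ and $\Lambda_{b,a}=z^T$.*

*Proof.* A $p\times q$ matrix $G$ of independent $N(0,1/n)$ entries satisfies $\mathbb E\|G\|\le(\sqrt p+\sqrt q)/\sqrt n$. If $p=n\ge q$, it also satisfies $\mathbb E\|G^TG-I\|\le C\sqrt{q/n}$ (Vershynin, 2018, Chapters 4 and 7). We apply these bounds with Markov's inequality, a number of times that depends only on $N$.

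In the Gaussian case, the first bound controls each $\|V_j\|$. Given $A_{j-1}$, the matrix $P_j$ has the law of $P_{j-1}^{1/2}G^TGP_{j-1}^{1/2}$, with $G$ of size $n\times r$. Induction bounds $P_j-I$, and transposition bounds $Q_j-I$. Next, $\Lambda_{b,a}^T=V_NH$, where $H$ has bounded norm and rank at most $r$, and is independent of $V_N$. Restricting $V_N$ to the range of $H$ bounds the link. Finally, take $S=I$, $S'=P_{N-1}^{1/2}$ and $\Gamma=V_NA_{N-1}P_{N-1}^{-1/2}$.

In the orthogonal case, the exact identities follow by cancelling orthogonal factors. Represent $V_N=(GG^T)^{-1/2}G$ with $G$ of size $k\times n$. Take $S=(GG^T)^{-1/2}$, $\Gamma=GA_{N-1}$ and $S'=I$.

The lower bound on $\|z\|_F$ follows from $n\|\Gamma\|_F^2\sim\chi^2_{kr}$ and $\mathbb P(\chi_q^2\le\epsilon q)\le(e\epsilon)^{q/2}$. □

## B CONVERGENCE IN TERMS OF THE SCHATTEN LENGTH

Write $g_t=g(z_t)$ and $z_{t+1}=z_t-g_t+R_t$.

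**Lemma B.1.** *Let $M\ge1$. Suppose that, at time zero and for all indices,*

$$\|V_{b:a}\|\le M,\qquad \|P_j-I\|,\ \|Q_j-I\|\le\omega,\qquad \|\Lambda_{b,a}\|_6\le\ell.$$

*Suppose also that $\sum_{t\le T}\|g_t\|_6\le\ell$. There are $c,C>0$, depending only on $M$, such that $\ell\le c$ implies*

$$\|R_t\|_F\le C\big(\ell^2\|g_t\|_6+\omega\|g_t\|_F\big),\qquad t\le T. \tag{7}$$

*Proof.* Suppose that all partial products have norm at most $2M$ before time $t\le T$. By (4), $\|V_j(t)-V_j(0)\|_6\le4M^2\ell/N$. Expanding around the initial weights gives

$$\|V_{b:a}(t)-V_{b:a}(0)\|_6\le\sum_{s\ge1}\binom Ns M^{s+1}\Big(\frac{4M^2\ell}N\Big)^s\le M(e^{4M^3\ell}-1)\le C\ell .$$

For small $c$ this is at most $M$, so by induction both estimates hold for all $t\le T$.

A link is a product of three partial products or their transposes. Hence $\|\Lambda_{b,a}(t)\|_6\le C\ell$. Also $\|g_t\|_6\le\ell$. If $s=|J|\ge2$, then $g_J$ has at least three factors, and Hölder's inequality yields

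$$\|g_J\|_6\le\|g_J\|_F\le(C\ell^2)^{s-1}\|g\|_6 .$$

Since $\binom NsN^{-s}\le1/s!$, we obtain

$$\sum_{|J|\ge2}N^{-|J|}\|g_J\|_F\le C\ell^2\|g\|_6,\qquad \sum_{J\neq\emptyset}N^{-|J|}\|g_J\|_6\le C\|g\|_6. \tag{8}$$

By (5) and (8), $\|A_j^+-A_j\|_6\le C\|g\|_6$. By (5) again,

$$A_j^T(A_j^+-A_j)=\sum_{\emptyset\ne J\subset[1,j]}(-1/N)^s\Lambda_{j,j_s}\,g_J\,P_{j_1-1},$$

and the Schatten 3-norm of this sum is at most $C\ell\|g\|_6$. Therefore

$$\|P_j^+-P_j\|_3\le2\|A_j^T(A_j^+-A_j)\|_3+\|A_j^+-A_j\|_6^2\le C\ell\|g\|_6 .$$

Summing over time gives $\|P_j(t)-P_j(0)\|_3\le C\ell^2$. The same holds for $Q_j$ by transposition.

Now write $Q_jgP_{j-1}-g=(Q_j-I)gP_{j-1}+g(P_{j-1}-I)$. Split each of $Q_j-I$ and $P_{j-1}-I$ into its initial value and its change. The initial values contribute at most $C\omega\|g\|_F$ to the Frobenius norm. The changes contribute at most $C\ell^2\|g\|_6$, because $\frac13+\frac16=\frac12$. Together with (6) and (8), this proves (7). □

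*Proof of Theorem 3.2.* Put $w_t=W(t)/\lambda$, $w_*=W_*/\lambda$ and $\bar g_t=g(w_t)=w_t-w_{t+1}$. In the orthogonal case, set $\ell=\mathcal L_6/\lambda$ and $\zeta=\ell^2$. In the Gaussian case, set $\ell=\mathcal L_4/\lambda$ and $\zeta=\ell$. The width assumption makes $\kappa\zeta/\tau$ as small as we wish. In both cases, $\ell^2\le\zeta$ and $\sum_t\|\bar g_t\|_6\le\ell$.

We first check that, with $\omega$ as in Lemma B.1,

$$\|\Lambda_{b,a}(0)\|_6\le C\ell,\qquad \omega\le C\zeta,\qquad \omega\sum_t\|\bar g_t\|_F\le C\zeta\ell. \tag{9}$$

For orthogonal weights, $M=1$, $\omega=0$ and $\Lambda_{b,a}(0)=z_0^T$. So (9) holds, and all constants below are absolute.

For Gaussian weights, work on the event of Lemma A.1. Let $\omega=M\sigma$ and $d_0=\min\{k,r\}$. Then

$$\ell\ge\|z_0\|_4\ge d_0^{-1/4}\|z_0\|_F\ge d_0^{1/4}\sigma/M .$$

Now (9) follows from $\|\Lambda_{b,a}\|_6\le d_0^{1/6}M\sigma$ and $\|\bar g_t\|_F\le d_0^{1/4}\|\bar g_t\|_4$.

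Let $D_T=\sum_{t\le T}\|g_t-\bar g_t\|_F$. We prove $D_T\le\ell$ by induction, starting from $D_0=0$. If $D_T\le\ell$, then $\sum_{t\le T}\|g_t\|_6\le2\ell$. Lemma B.1 applies with a constant multiple of $\ell$, and (7) and (9) give $\sum_{t\le T}\|R_t\|_F\le C\zeta\ell$. Contraction of convex GD gives

$$\|z_{t+1}-w_{t+1}\|_F\le(1-\eta_*\alpha)\|z_t-w_t\|_F+\|R_t\|_F. \tag{10}$$

Consequently,

$$D_{T+1}\le\eta_*\beta\sum_{t\le T+1}\|z_t-w_t\|_F\le\kappa\sum_{t\le T}\|R_t\|_F\le C\kappa\zeta\ell\le\ell .$$

Thus (7) holds at all times, and

$$\|R_t\|_F\le C\zeta\|g_t\|_F\le C\zeta\eta_*\beta\|z_t-w_*\|_F\le\tau\eta_*\alpha\|z_t-w_*\|_F .$$

Adding this to the contraction toward $w_*$ proves the first inequality in (3). In particular, $\|R_t\|_F\le\tau\eta_*\alpha\|z_0-w_*\|_F$, and (10) proves the second. □

*Proof of Corollary 1.* The increment $\Delta_t=W(t+1)-W(t)$ satisfies $\|\Delta_t\|\le2K$. By contraction, $\|\Delta_t\|_F\le2K\sqrt d\,(1-\eta_*\alpha)^t$. Summing $\|\Delta_t\|_p\le\|\Delta_t\|^{1-2/p}\|\Delta_t\|_F^{2/p}$ gives $\mathcal L_p=O(d^{1/p})$. □

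## C DIVERGENCE REGION

**Definition C.1.** Put $x=\|z\|$ and $\mu_j=\max\{1,\|V_j\|\}$. The region $\mathcal D(\epsilon,x_0)$ consists of the weights for which

$$x\ge x_0,\qquad \min_{\operatorname{rank}Y\le1}\|z-Y\|_F\le\epsilon x,\qquad \max_j\mu_j\le x^{0.7},\qquad \prod_j\mu_j\le x^{1.5}.$$

**Lemma C.1.** *There are $\epsilon=\epsilon_N\in(0,1)$ and $x_0=x_0(N,\eta_*)\ge2$ with the following property. If $\|\nabla L(W)-W\|_F\le\epsilon\|W\|_F$ for all $W$, then GD maps $\mathcal D(\epsilon,x_0)$ into itself, and $x^+\ge x^2$ there.*

*Proof.* In the region, $\|z\|_F\le2x$ and $\|g-\eta_*z\|_F\le2\epsilon\eta_*x$. For $b>a$,

$$\|\Lambda_{b,a}\|\le\prod_j\mu_j\prod_{a<j\le b}\mu_j^2\le x^{1.5+1.4(b-a)}\le x^{1+1.9(b-a)} .$$

The final bound also holds for $b=a$. Moreover, $\|P_j\|\le x^{1.4j}$ and $\|Q_j\|\le x^{1.4(N-j)}$. A term of (6) with $|J|=s$ therefore has Frobenius norm $O(x^{2s-1+1.9(N-s)})$. Separating the term $s=N$, we get

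$$z^+=(-1)^N\,\Xi\,Y+O(x^{2N-1.1})$$

in Frobenius norm, where

$$\Xi=(\eta_*/N)^Nx^{2N-1},\qquad Y=(\hat g\hat z^T)^{N-1}\hat g,\qquad \hat z=z/x,\qquad \hat g=g/(\eta_*x).$$

Let $u,v$ be leading singular vectors of $z$. Both $\hat z$ and $\hat g$ are within $3\epsilon$ of $uv^T$ in Frobenius norm. Expand $Y$ in these differences. The term of order zero is $uv^T$, and each term of order one begins with $u$ or ends with $v^T$. Hence, in Frobenius norm,

$$Y=(u+u')(v+v')^T+O_N(\epsilon^2),\qquad |u'|,|v'|=O_N(\epsilon).$$

Choose $\epsilon_N$ so that $\|Y\|\ge3/4$ and $Y$ is within $\epsilon/4$ of a rank-one matrix. For large $x_0$, it follows that $x^+\ge\Xi/2\ge x^2$, and that $z^+$ is within $\epsilon\Xi/2\le\epsilon x^+$ of a rank-one matrix.

It remains to bound the layers. By (4) and $\mu_j\le x$, we have $\mu_j^+\le Cx\prod_{i\ne j}\mu_i$. Thus

$$\prod_j\mu_j^+\le Cx^{2.5N-1.5},\qquad\text{whereas}\qquad (x^+)^{1.5}\ge C^{-1}x^{3N-1.5}.$$

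If $N=2$, then $\mu_j^+\le Cx^{1.7}$ and $(x^+)^{0.7}\ge C^{-1}x^{2.1}$. If $N\ge3$, then $\mu_j^+\le Cx^{2.5}$ and $(x^+)^{0.7}\ge C^{-1}x^{3.5}$. Increasing $x_0$ completes the proof. □

From now on, $L$ is a loss from Example 2.1 with $b_0\theta\le\epsilon_N$, and $0<\eta_*\le1$. By Lemmas 2.1 and C.1, entering $\mathcal D(\epsilon_N,x_0)$ implies divergence.

## D TWO NEARLY RANK-ONE GRADIENTS

Call a sequence of random weights *nearly isometric* if, for all indices,

$$\|V_j\|=O(1),\qquad \|P_j-I\|,\ \|Q_j-I\|,\ \|\Lambda_{b,a}\|=o(1).$$

In particular, $\|z\|=o(1)$. Given a possibly random scale $\rho\to\infty$, call a matrix *diffuse* if its Frobenius norm is $O(\rho)$ and its operator norm is $o(\rho)$. Define

$$\gamma_j=\frac{j(N+1-j)}{N^3},\qquad p_N(c)=\sum_K\Big(-\frac cN\Big)^{N-|K|}\prod_{j\in K}\gamma_j,$$

where $K$ ranges over the subsets of $\{1,\dots,N\}$ with no two consecutive elements. The polynomial $p_N$ has degree $N$ and is positive for $c<0$.

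**Lemma D.1.** *Let the weights be nearly isometric, with $\|z\|_F=O(\rho)$ and $\rho\to\infty$. Suppose that, for unit vectors $u,v$ and a constant $c$ with $p_N(c)\ne0$,*

*(a) $g(z)+\rho uv^T$ and $g(z-g(z))-c\rho uv^T$ are diffuse;*

*(b) $\|g_J\|_F=o(\rho)$ whenever $|J|\ge2$.*

*Then GD started from these weights diverges with probability tending to one.*

*Proof.* **First step.** By (6), near isometry and (b), we have $\|z^+-(z-g)\|_F=o(\rho)$. Hence $\|z^+\|_F=O(\rho)$. Since $g$ is Lipschitz,

$$g^+=c\rho uv^T+h,\qquad h\text{ diffuse}. \tag{11}$$

In the rest of this step, errors are measured in operator norm. By (5), every $V_{b:a}^+$ is $O(\rho)$. So every new link is $O(\rho^3)$, and $P_j^+,Q_j^+=O(\rho^2)$. Equations (4) and (5) also give

$$V_j^+=\frac\rho NB_juv^TA_{j-1}^T+o(\rho),$$

$$B_j^TA_j^+=\frac{j\rho}Nuv^T+o(\rho),\qquad (B_{j-1}^+)^TA_{j-1}=\frac{(N+1-j)\rho}Nuv^T+o(\rho).$$

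Substitute these into $\Lambda_{j,j-1}^+=(A_j^+)^TV_j^+B_{j-1}^+$, $P_1^+=(V_1^+)^TV_1^+$ and $Q_{N-1}^+=V_N^+(V_N^+)^T$. Together with $\Lambda_{j,j}^+=(z^+)^T$, this gives

$$\begin{aligned}
\Lambda_{j,j}^+&=\rho\,vu^T+o(\rho),&\qquad \Lambda_{j,j-1}^+&=\gamma_j\rho^3vu^T+o(\rho^3),\\
P_1^+&=\gamma_1\rho^2vv^T+o(\rho^2),& Q_{N-1}^+&=\gamma_N\rho^2uu^T+o(\rho^2).
\end{aligned}\tag{12}$$

**Second step.** Apply (6) to the new weights. Fix $J$ with $|J|=s$, and let its complement $K$ consist of $q$ maximal runs of consecutive integers. Each interior run replaces a link of order $\rho$ by one of order at most $\rho^3$. Each run at an end contributes a factor $P^+$ or $Q^+$. The term indexed by $J$ thus has Frobenius norm $O(\rho^{2s-1+2q})$. If $K$ contains two consecutive integers, then $q\le N-s-1$, and the term is $O(\rho^{2N-3})$.

Otherwise, after identities are dropped, the term is a product of at least two factors, all listed in (11) and (12). Expand each factor into its rank-one part and its error. There are three kinds of products.

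- The product of all rank-one parts contributes $(-c/N)^s\prod_{j\in K}\gamma_j\cdot\rho^{2N-1}uv^T$.
- A mixed product has rank at most one. Its Frobenius norm equals its operator norm, which is $o(\rho^{2N-1})$.
- The product of all errors also has Frobenius norm $o(\rho^{2N-1})$. To see this, measure one factor $h$ in Frobenius norm and the remaining factors in operator norm.

Summing over $J$, we obtain

$$\|z^{++}-p_N(c)\rho^{2N-1}uv^T\|_F=o(\rho^{2N-1}).$$

This gives the first two conditions of Definition C.1. By (4), $\|V_j^{++}\|$ is $O(\rho^2)$ for $j\in\{1,N\}$ and $O(\rho^3)$ for the other layers, which exist only when $N\ge3$. The last two conditions now follow from

$$2<0.7\cdot3,\qquad 3<0.7\cdot5,\qquad 3N-2<1.5(2N-1).$$

Lemma C.1 completes the proof. □

## E RANDOM INITIALIZATIONS REACH THE DIVERGENCE REGION

Define

$$\nu=\sqrt{(1-\eta_*)^2+\eta_*^2\theta^2},\qquad c_1=\eta_*-\nu-\frac{\eta_*^2\theta^2}{\nu},\qquad c_2=\eta_*-\max\{1-\eta_*,\eta_*\theta\}.$$

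For $\eta_*<1/2$, both $c_j$ are negative, so $p_N(c_j)>0$. For $\eta_*\in[1/\beta,1]$, we have $1-\eta_*\le b_0\theta$, so both lie in $[1-C\theta,1)$. Choose $\theta_N\le\epsilon_N/b_0$ so small that $p_N$ has no zero in $[1-C\theta_N,1)$.

As a function of $\eta_*\in[0,1]$, $c_1$ is analytic and nonconstant, and $c_2$ is strictly increasing. Therefore, for $j=1,2$,

$$\mathcal F=\{\eta_*\in(0,1]:p_N(c_j)=0\}$$

is a finite subset of $[1/2,1/\beta)$.

**Lemma E.1.** *Suppose that the weights are nearly isometric, that $\|z\|_F\to\infty$, and that their law is invariant under $V_1\mapsto V_1U$ for every orthogonal $r\times r$ matrix $U$. If $p_N(c_1)\ne0$, then GD for $f_1$ diverges with probability tending to one. The same holds for $f_3$ if, in addition, $\lambda\|z\|\to0$.*

*Proof.* We first verify the hypotheses of Lemma D.1 for $f_1$. In this proof, $z_i$ denotes the $i$th column of $z$. Put

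$$u=e_1,\qquad v=(|z_i|)_i/\|z\|_F,\qquad \rho=\eta_*\theta\|z\|_F.$$

Since $\nabla f_1(w)=w-\theta|w|u-\theta w_1w/|w|$ is positively homogeneous,

$$g=\eta_*z-\rho uv^T-E,\qquad E_i=\eta_*\theta\,z_{1i}\,z_i/|z_i|, \tag{13}$$

where $E_i=0$ if $z_i=0$. We have $\|E\|_F\le|z^Tu|\le\|z\|=o(1)$.

**Condition (a).** The matrix $z$ is diffuse, so (13) proves the first assertion. Let $z^\circ=(I-uu^T)z$, and let $y$ have columns

$$y_i=(1-\eta_*)z_i^\circ+\eta_*\theta|z_i^\circ|u .$$

Since $\|z-z^\circ\|_F=|z^Tu|=o(1)$, we have $\|z-g(z)-y\|_F=o(1)$. Also $|y_i|=\nu|z_i^\circ|$, and substitution gives

$$\eta_*\nabla f_1(y_i)=\eta_*(1-\eta_*)\big(1-\eta_*\theta^2/\nu\big)z_i^\circ+c_1\eta_*\theta|z_i^\circ|u .$$

Thus $g(y)-c_1\rho uv^T$ is diffuse. The second assertion follows because $g$ is Lipschitz.

**Condition (b).** Let $H$ be any alternating product $\Lambda z\Lambda\cdots z\Lambda$ containing between $1$ and $N-1$ links, not necessarily equal. There are finitely many such products, and $\|H\|=o(1)$. We claim that

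$$\rho|v^THu|+\rho|EHu|=o(1). \tag{14}$$

Replace $V_1$ by $V_1U\Sigma$, where $U$ is uniform orthogonal and $\Sigma$ is a diagonal matrix of uniform signs, all independent. This preserves the law of the weights. It sends $z$ to $zU\Sigma$, each link $\Lambda$ to $\Sigma U^T\Lambda$, and $H$ to $\Sigma U^TH$. The value of $\rho$ is unchanged, and the new $v$ and $E$ do not depend on $\Sigma$.

Condition on the original weights, and put $\xi=U^Tz^Tu$ and $\xi'=U^THu$. The new $v$ and $E$ satisfy $\rho v_i\le\|z\|$ and $|E_i|\le|\xi_i|$. Hence

$$\mathbb E_\Sigma(\rho v^T\Sigma\xi')^2=\sum_i\rho^2v_i^2\xi_i'^2\le\|z\|^2\|H\|^2,$$

$$\mathbb E_{U,\Sigma}\,\rho^2|E\Sigma\xi'|^2\le\rho^2\sum_i\mathbb E_U[\xi_i^2\xi_i'^2]\le\frac{3\rho^2}r\|z\|^2\|H\|^2\le3\|z\|^4\|H\|^2 .$$

Here we used Cauchy–Schwarz, the fourth moment $3/(r(r+2))$ of a coordinate of a uniform unit vector, and $\rho^2\le r\|z\|^2$. Both bounds are $o(1)$, so the conditional Markov inequality proves (14).

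Now expand $g_J$, $|J|\ge2$, using (13). A product with no factor $\rho uv^T$ has Frobenius norm $o(\rho)$, because it contains a link. The same is true of a product with exactly one such factor. Between two successive factors $\rho uv^T$ stands a scalar $v^T\Lambda\cdots\Lambda u$. Up to a constant, it either equals $v^THu$ or ends in $EHu$ preceded by bounded factors. By (14), it is $o(1/\rho)$. Each further factor $\rho uv^T$ therefore multiplies the norm by $o(1)$, which proves (b).

Finally, consider $f_3$. Since $\nu\le1$, every column of $\lambda z$ and $\lambda y$ has norm at most $\lambda\|z\|\to0$. So $g(z)$ and $g(y)$ agree with their values for $f_1$ with probability tending to one. The argument used only these two values and the Lipschitz property of $g$. □

*Proof of Theorem 3.1.* In both parts $\sigma\to0$. By Lemma A.1, the initial weights are nearly isometric and $\|z\|_F=(1+o(1))\sqrt{kr/n}\to\infty$. Both initializations are invariant under $V_1\mapsto V_1U$, so Lemma E.1 proves part 1.

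For $f_2$, the map $g$ applies $F(x)=\eta_*(x-\theta|x|)$ to each entry. For $\xi\sim N(0,1/n)$, symmetry gives

$$\mathbb EF(\xi)=-\eta_*\theta\,\mathbb E|\xi|,\qquad \mathbb EF(\xi-F(\xi))=c_2\eta_*\theta\,\mathbb E|\xi| .$$

Let $u,v$ be the normalized all-ones vectors. Put $\rho=\eta_*\theta\sqrt{kr}\,\mathbb E|\xi|$, a constant multiple of $\sqrt{kr/n}$.

With $\Gamma$ from Lemma A.1 in place of $z$, each matrix in condition (a) has independent centered entries of sub-Gaussian norm $O(n^{-1/2})$. Such a matrix has Frobenius norm $O(\rho)$ and operator norm $O((\sqrt k+\sqrt r)/\sqrt n)=o(1)$ (Vershynin, 2018, Theorem 4.4.5). Since $\|z-\Gamma\|_F=o(\rho)$ and $F$ is Lipschitz, (a) holds for $z$.

The assumption $n\gg\sqrt{kr(k+r)}$ means that $\rho\sigma\to0$. Hence $\|g_J\|_F=O(\rho(\rho\sigma)^{|J|-1})=o(\rho)$ for $|J|\ge2$. Lemma D.1 proves part 2. □

*Proof of Theorem 3.3.* Here $\eta_*=1$ and $\lambda=1/\sigma$. Lemma A.1 gives $\|W(0)\|=O(1)$ and $\|W(0)-\lambda\Gamma\|=o(1)$. The squared column norms of $\lambda\Gamma$ have law $\chi_d^2/d$. By the exponential tail bound and a union bound, all columns of $W(0)$ have norm greater than $1/2$ with probability tending to one.

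On this event $\nabla L(W(0))=W(0)$, which proves part 1. Moreover, $\mathcal L_p=2\|W(0)\|_p=O(d^{1/p})$, so Theorem 3.2 proves part 2.

For part 3, let $\tilde V_j$ be the weights obtained from the initialization by applying (4) with $g=z$, and let $\tilde z$ be their product. On the event above, these are the actual weights at time one. They are nearly isometric, since $\|\tilde V_j-V_j\|=O(\sigma)$. Replacing $V_1$ by $V_1U$ replaces $\tilde V_1$ by $\tilde V_1U$ and leaves the other layers unchanged, so their law has the invariance required in Lemma E.1. By (6), in operator norm,

$$\tilde z=-\frac1N\sum_{j=1}^N\big[(Q_j-I)z+z(P_{j-1}-I)\big]+O(\sigma^3). \tag{15}$$

Thus $\lambda\|\tilde z\|=O(\sigma)\to0$. By Lemma E.1, it remains to prove that $\|\tilde z\|_F\to\infty$.

**Case 1: orthogonal initialization.** Equation (6) becomes

$$\tilde z=\sum_{s=2}^N\binom Ns(-1/N)^s(zz^T)^{s-1}z .$$

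Since $\|z\|\to0$, we have $\|\tilde z\|_F=\big(\frac{N-1}{2N}+o(1)\big)\|z\|_6^3$. By Hölder's inequality,

$$\|z\|_6^3\ge\|z\|_F^3/d=(1+o(1))\,d^2/n^{3/2},$$

which tends to infinity when $n\ll d^{4/3}$.

**Case 2: Gaussian initialization.** We must rule out cancellation in (15). In the polar decomposition $V_1=\hat V_1P_1^{1/2}$, the two factors are independent. Let hats denote quantities for the network $(\hat V_1,V_2,\dots,V_N)$. Then $z=\hat zP_1^{1/2}$, and $P_j=P_1^{1/2}\hat P_jP_1^{1/2}$ for $j\ge1$. Hence

$$z=\hat z+O(\sigma^2),\qquad P_j-I=(P_1-I)+(\hat P_j-I)+O(\sigma^2).$$

Substituting in (15), we get

$$\tilde z=Y-\tfrac{N-1}N\hat zP_1+O(\sigma^3),$$

where $(Y,\hat z)$ is independent of $P_1$. The remainder has Frobenius norm $O(\sqrt d\,\sigma^3)=o(d^{3/2}/n)$.

Let $V_1'$ be an independent copy of $V_1$, and put $D=P_1-V_1'^TV_1'$. Conditioning on $(Y,\hat z)$, and using Jensen's inequality and the triangle inequality, we obtain for every $x>0$

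$$\mathbb P\Big(\big\|Y-\tfrac{N-1}N\hat zP_1\big\|_F\le x\Big)^2\le\mathbb P\big(\|\hat zD\|_F\le4x\big). \tag{16}$$

We use the following fact twice. Let $G$ have $q$ rows and independent $N(0,1/n)$ entries, and let $H$ be independent of $G$. Given $H$, the variable $\|GH\|_F^2$ has mean $(q/n)\|H\|_F^2$ and variance at most $2/q$ times its squared mean. It therefore equals $1+o(1)$ times its mean as $q\to\infty$.

Taking $G=V_N$ and $H=\hat A_{N-1}D$, and using $\hat P_{N-1}=I+o(1)$, gives

$$\|\hat zD\|_F^2=(1+o(1))\,(d/n)\,\|D\|_F^2.$$

Next, split the columns into two nearly equal groups, $V_1=[X_1,X_2]$ and $V_1'=[X_1',X_2']$. An off-diagonal block of $D$ is

$$\begin{pmatrix}X_1\\-X_1'\end{pmatrix}^T\begin{pmatrix}X_2\\X_2'\end{pmatrix}.$$

The two factors are independent, and the second has squared Frobenius norm $(1+o(1))d$. The same fact gives $\|D\|_F^2\ge(\frac12+o(1))d^2/n$. Therefore $\|\hat zD\|_F^2\ge(\frac12+o(1))d^3/n^2$.

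With $x=d^{3/2}/(10n)$, the right side of (16) tends to zero. Hence $\|\tilde z\|_F\ge d^{3/2}/(20n)$ with probability tending to one, and this bound tends to infinity when $n\ll d^{3/2}$. □
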